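\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Multiple testing with overlapping test martingales:\\ limits and examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk has described the functions that merge $K$ test martingales into a test martingale
  when only one of them moves at each step.
  This paper asks how much evidence can be extracted
  when up to $d$ of them, chosen predictably, move together,
  and the result is only required to be an e-process.
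  Put $m:=\lceil K/d\rceil$.
  We show that one explicit function,
  a mixture of the arithmetic mean and $d$th roots of Vovk's polynomials,
  dominates every valid symmetric function of the current martingale values,
  at every point, up to the factor $128\,m\ln(4m)$.
  We also construct examples showing that no valid function
  achieves a factor of smaller order than $m/(\ln 2m)^{3/2}$.
  Both bounds are uniform in $d$,
  and the first carries over to all entries of discovery matrices.
\end{abstract}

\section{Introduction}

In game-theoretic probability, evidence against a forecaster
is the capital of a gambler who starts with one unit and never risks debt
\cite{Ville,SV}.
Vovk \cite{Vovk} studies $K$ forecasters, one of whom is tested at each step.
He proves that the symmetric functions
turning the $K$ resulting test martingales into a test martingale
are the convex mixtures of normalized elementary symmetric polynomials.
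These polynomials can be very efficient.
In his simulation, the evidence that 100 discoveries are all correct is about 60,
whereas the quadratic polynomial gives evidence of about $10^8$
that at most one of them is wrong.

This paper asks how far such results can be taken
when one observation is used against several forecasters.
This happens, e.g., when several forecasters predict the same event.
We assume that at most $d$ martingales move at each step
and impose no condition on the dependence between their moves.
We allow any symmetric function of the current values that produces an e-process.
The main result (Theorem~\ref{thm:main}) is a limit on all such functions:
up to a factor depending only on $\lceil K/d\rceil$,
nothing improves on the mean together with $d$th roots of Vovk's polynomials.
Theorem~\ref{thm:lower} shows that this factor has the optimal order up to logarithms.

Earlier optimality results concern the two ends of the range of $d$.
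The case $d=1$ is that of \cite{Vovk};
see \cite{VW24} for sequential e-values
and \cite{Ming} for recent uses of the same polynomials under independence.
The case $d=K$ is arbitrary dependence.
There the mean essentially dominates all symmetric merging functions \cite{VW21},
and only weighted averages are admissible \cite{Wang};
de Heide \cite{deHeide} carries this over to e-processes.
For intermediate $d$, the validity of $d$th roots is not new.
It is a martingale form of Finner's inequality \cite{Finner},
and for Bernoulli variables it gives the tail bound for read-$d$ families \cite{GLSS}.
Repeating each of $K/d$ variables $d$ times shows that the exponent $1/d$ cannot be raised.
Our task is to bound all valid symmetric functions at all points,
including points whose coordinates are distinct and of very different sizes,
as they are in multiple testing.
We do not know of an earlier result of this kind for $1<d<K$.

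\section{Overlapping test martingales}
\label{sec:overlap}

A \emph{test martingale} is a nonnegative martingale with initial value 1.
Let us say that test martingales $S^{(1)},\dots,S^{(K)}$ in a common filtration
have \emph{overlap $d$}
if there is a predictable sequence of sets $A_n\subseteq\{1,\dots,K\}$ with $|A_n|\le d$
such that $S^{(k)}_n=S^{(k)}_{n-1}$ for $k\notin A_n$.
Martingales with overlap 1 are called uncorrelated in \cite{Vovk}.
We write $S_n:=(S^{(1)}_n,\dots,S^{(K)}_n)$.

A measurable $F:[0,\infty)^K\to[0,\infty)$ is a \emph{$d$-merging function}
if $\E F(S_n)\le1$ for all $n$ and all test martingales with overlap $d$,
on any filtered probability space.
Stopping preserves overlap $d$.
Hence $\E F(S_\tau)\le1$ for all bounded stopping times $\tau$,
i.e., $F(S_n)$ is an \emph{e-process}.
Convex mixtures of $d$-merging functions are $d$-merging functions.

The \emph{normalized elementary symmetric polynomial} $U_j(s)$
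is the average of the products of $j$ distinct coordinates of $s=(s_1,\dots,s_K)$,
with $U_0:=1$.
Thus $U_1$ is the mean, and it is a $d$-merging function for every $d$.
By \cite[Proposition~1]{Vovk},
a function that turns all uncorrelated test martingales into a test martingale
is a multiaffine polynomial $F$ with nonnegative coefficients and $F(\mathbf 1)=1$,
where $\mathbf 1:=(1,\dots,1)$.
For $d\ge2$, only the affine ones among these polynomials remain valid.
Indeed, let $S^{(k)}_1=S^{(l)}_1$ be 0 or 2 with equal probabilities,
where $k\ne l$, and keep the other martingales at 1.
Then $\E F(S_1)=1+\partial_k\partial_lF(\mathbf 1)$,
so no monomial can contain $s_ks_l$.
In particular, $U_2$ is lost.

Other $d$-merging functions come from concavity,
as in the theory of biconcave functions \cite{Burkholder,AH}.

\begin{lemma}\label{lem:concave}
  Suppose $F\ge0$ is continuous, $F(\mathbf 1)\le1$,
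  and $F$ is jointly concave in every set of at most $d$ arguments.
  Then $F$ is a $d$-merging function.
\end{lemma}

\begin{proof}
  The set $A_n$ and the values $S^{(k)}_n$, $k\notin A_n$, are known at time $n-1$.
  By the conditional Jensen inequality, $F(S_n)$ is a supermartingale.
\end{proof}

Since the geometric mean is concave, the lemma applies to
\[
  \Pi_\lambda(s)
  :=
  \prod_{k=1}^K(1-\lambda+\lambda s_k)^{1/d}
  =
  \Biggl(\sum_{j=0}^K\binom Kj\lambda^j(1-\lambda)^{K-j}U_j(s)\Biggr)^{1/d},
  \quad
  \lambda\in[0,1].
\]

\section{Limits of merging for a single null hypothesis}
\label{sec:single}

We mix over $\lambda$, as in Cover's universal portfolio \cite{Cover},
but give more weight to the ends of the interval.
Set $m:=\lceil K/d\rceil$, $\delta:=1/(4m)$, and
\begin{equation}\label{eq:Fstar}
  L(s):=\int_\delta^{1-\delta}\frac{\Pi_\lambda(s)}{\lambda(1-\lambda)}\dd\lambda,
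  \qquad
  F^*:=\frac12\left(U_1+\frac{L}{2\ln(4m-1)}\right).
\end{equation}
The weight in the integral has total mass $2\ln(4m-1)$.
Therefore $F^*$ is a symmetric increasing $d$-merging function.

\begin{theorem}\label{thm:main}
  For all positive integers $K$ and $d$,
  every symmetric $d$-merging function $F$ satisfies, everywhere on $[0,\infty)^K$,
  \[
    F\le 2mU_1+32mL\le128\,m\ln(4m)\,F^*.
  \]
\end{theorem}

Here $F$ need not be increasing, and no attempt has been made to optimize the constants.
For $1<d<K$ both parts of $F^*$ are needed.
As $x\to\infty$, the mean is of larger order at $(x,0,\dots,0)$,
and $L$ is of larger order at $(x,\dots,x)$.

To prove the theorem we construct, for each $s$,
test martingales with overlap $d$ that reach a permutation of $s$
with a sufficiently large probability.
They are driven by a single Brownian motion,
and a scheduling rule decides which of them follow it at any moment.

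The next theorem shows that no replacement for $F^*$ is much better.

\begin{theorem}\label{thm:lower}
  There is an absolute constant $c>0$ such that, for all $K$ and $d$, the following holds.
  If $H$ is a $d$-merging function, symmetric or not,
  and $F\le\rho H$ for all symmetric $d$-merging functions $F$,
  then
  \[
    \rho\ge\frac{c\,m}{(\ln2m)^{3/2}}.
  \]
\end{theorem}

The smallest possible $\rho$ is therefore $m^{1+o(1)}$ as $m\to\infty$, uniformly in $d$.
Shtarkov's argument from universal coding \cite{Shtarkov},
applied to the functions $\Pi_\lambda$, gives only the order $\sqrt m$.
The rest comes from the following example, which improves on the roots themselves.

\begin{proposition}\label{prop:example}
  Let $d\le K$, $\lambda>0$, and $40\lambda^2\le\eta\le1/4$.
  There is a symmetric increasing $d$-merging function $F_{\lambda,\eta}$ such that
  \begin{equation}\label{eq:gain}
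    F_{\lambda,\eta}(s)
    \ge
    \left(1+\frac{\eta\lambda^2K}{5000\,d}\right)^{1/2-\eta}\Pi_\lambda(s)
  \end{equation}
  for all $s\in\{0,2\}^K$ with $U_1(s)=1+\lambda$.
\end{proposition}

At these points $\Pi_\lambda(s)=\max_{\lambda'}\Pi_{\lambda'}(s)\ge1$ and $U_1(s)\le2$.
Take $m$ large, $\eta:=1/\ln m$, and $\lambda^2$ of order $\eta$.
Then $F_{\lambda,\eta}(s)$ exceeds every convex mixture of $U_1$ and the $\Pi_{\lambda'}$
by a factor of order at least $\sqrt m/\ln m$.
This is a counterpart, for overlapping martingales,
of Talagrand's missing factor in Hoeffding's inequality \cite{Talagrand}.\footnote{For
  sequential e-values, \cite[Proposition~4]{Vovk} states that
  every symmetric merging function is dominated by a convex mixture of the $U_j$, with no factor.
  That statement needs a correction, and we do not use it.
  The maximum of two sequential e-values is at least 2 with probability at most $3/4$.
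  So $\frac43\,1_{\{\max(s_1,s_2)\ge2\}}$ is valid,
  yet it exceeds $U_0$, $U_1$, and $U_2$ at $(2,0)$.}

The example also refines a case of the tail bound in \cite{GLSS}.
Let $Y_1,\dots,Y_K$ be Bernoulli$(1/2)$ functions of independent variables $X_1,\dots,X_N$,
each $X_n$ entering at most $d$ of them.
The martingales $2\E(Y_k\mid X_1,\dots,X_n)$ have overlap $d$.
If $0<\lambda\le160^{-1/2}$ and $(1+\lambda)K/2$ is an integer,
then Markov's inequality with $\eta:=40\lambda^2$ gives
\[
  \P\Bigl(\sum_kY_k\ge\tfrac{1+\lambda}{2}K\Bigr)
  \le
  \left(1+\frac{\lambda^4K}{125\,d}\right)^{-1/2+40\lambda^2}
  \exp\left(-\frac Kd\,\mathrm{KL}\bigl(\tfrac{1+\lambda}2,\tfrac12\bigr)\right),
\]
where $\mathrm{KL}$ is the binary Kullback--Leibler divergence.
The bound in \cite{GLSS} is the second factor alone.

For proofs of the results of this and the next section, see Appendix~\ref{app:proofs}.

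\section{Family-wise and almost family-wise multiple testing}
\label{sec:multiple}

Now let $S^{(1)},\dots,S^{(K)}$ be nonnegative adapted sequences starting from 1,
of which at most $d$, chosen predictably, move at each step.
Let $J$ be the unknown set of $k$ for which $S^{(k)}$ is a test martingale.
Following \cite{Vovk}, a discovery $k$ is \emph{justified} if $k\notin J$.

Fix a symmetric $d$-merging function $F$ for each number of arguments up to $K$,
with value 1 on the empty sequence.
At time $n$, let $S^1\ge\dots\ge S^K$ be the sorted values,
and let $R$ consist of the indices of the $r$ largest.
The \emph{discovery matrix} \cite{VW23,Vovk} is
\[
  D_{r,j}:=\min_{I\subseteq\{1,\dots,K\}:\,|R\setminus I|=j}F\bigl((S^{(k)}_n)_{k\in I}\bigr),
  \qquad 0\le j\le r.
\]
If $R$ contains exactly $j$ justified discoveries,
then $D_{r,j}$ is at most the e-process $F((S^{(k)}_n)_{k\in J})$.
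The diagonal $j=r-1$ corresponds to family-wise validity,
and $j=r-1-e$ corresponds to allowing $e$ exceptions.
Let $D^*$ be the matrix obtained from \eqref{eq:Fstar}.
As $F^*$ is symmetric and increasing,
$D^*$ can be computed by \cite[Algorithm~3]{Vovk}.

\begin{corollary}\label{cor:DM}
  Every discovery matrix $D$ based on symmetric $d$-merging functions
  satisfies $D\le128\,m\ln(4m)\,D^*$ entrywise.
  Suppose further that, along a path,
  $n^{-1}\ln S^{(k)}_n\to\gamma_k\in[-\infty,\infty)$,
  where $\gamma_1\ge\dots\ge\gamma_K$ and $\gamma_r>0$.
  Then, for $j<r$,
  \[
    \limsup_{n\to\infty}\frac{\ln D_{r,j}}n
    \le
    \lim_{n\to\infty}\frac{\ln D^*_{r,j}}n
    =
    \max\left(\gamma_{j+1},\frac{\gamma_{j+1}+\dots+\gamma_r}d\right).
  \]
\end{corollary}

If $\gamma_1=\dots=\gamma_r=\gamma$,
the best rate with $e$ exceptions is $\gamma\max(1,(e+1)/d)$.
For $d=1$, one exception doubles the rate.
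In general, the first $d-1$ exceptions leave it unchanged.
For these entries there is a more precise bound.

\begin{proposition}\label{prop:diagonals}
  Let $d\ge2$ and $1\le r-j\le d$.
  Set $a:=S^{j+1}+\dots+S^r$ and $b:=S^{r+1}+\dots+S^K$, and suppose $b<K-j$.
  Every discovery matrix based on symmetric $d$-merging functions satisfies
  \[
    D_{r,j}\le\max\left(1,\frac a{K-j-b}\right),
  \]
  whereas the mean $U_1$ gives $D_{r,j}\ge a/(K-j)$.
\end{proposition}

So when the martingales outside $R$ have lost almost all their capital,
the mean is almost exactly optimal on the first $d$ diagonals, wherever it exceeds 1.
The values reported for the simulation in \cite{Vovk}, where $K=200$ and $r=100$,
imply $S^{99}\approx9.1\times10^7$, $S^{100}\approx6.1\times10^3$, and $b<0.01$.
With overlap 1, the evidence for at most one exception is $1.07\times10^8$.
Had the same values been obtained with overlap 2,
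no symmetric merging function could have given more than about $9\times10^5$,
which is what the mean gives.

\section{Conclusion}

The following questions remain open.
\begin{itemize}
\item
  Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of order $(\ln m)^{5/2}$.
  What is the exact order, and is it the same for $d=1$ and $d\ge2$?
\item
  A particular $F$ may be dominated with a smaller factor
  if the mixture of $U_1$ and the $\Pi_\lambda$ is allowed to depend on $F$.
  Our results only place the worst case between the orders $\sqrt m/\ln m$ and $m\ln m$.
\item
  The martingales behind Theorem~\ref{thm:main} adapt to each other's past,
  as the setting of \cite{Vovk} permits.
  How much more can be gained for read-$d$ families, where they cannot?
\end{itemize}

\appendix

\section{Proofs}
\label{app:proofs}

Let us say that $s\in[0,\infty)^K$ is \emph{reachable with probability $p$}
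if there are test martingales with overlap $d$ and a time $n$ such that,
with probability at least $p$,
$S_n$ dominates some permutation of $s$ coordinatewise.
We call the coordinates of $s$ \emph{targets}.

\begin{lemma}\label{lem:reach}
  If $s$ is reachable with probability $p>0$,
  then $F(s)\le1/p$ for every symmetric $d$-merging function $F$.
\end{lemma}

\begin{proof}
  On the event of domination, add $K$ steps, one for each martingale.
  A martingale with value $v$ and target $a\le v$
  moves to $a$ with probability $1-\epsilon$ and to $a+(v-a)/\epsilon$ otherwise.
  Then $p(1-\epsilon)^KF(s)\le1$.
  Let $\epsilon\to0$.
\end{proof}

\subsection{Reaching groups of targets}

For a list $a=(a_1,\dots,a_n)$ of targets, possibly empty, set
\begin{equation}\label{eq:G}
  G(a):=\sum_{j=0}^nU_j(a)=(n+1)\int_0^1\prod_{i=1}^n(1-\lambda+\lambda a_i)\dd\lambda\ge1.
\end{equation}
Let $a_{-i}$ be the list without its $i$th entry.
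Call $a_i$ \emph{affordable at $\lambda$} if
\[
  (1-\lambda+\lambda a_i)\,G(a_{-i})\le G(a).
\]

\begin{lemma}\label{lem:bet}
  For a nonempty list $a$, at least one of the following holds:
  \begin{enumerate}
  \item[(i)] some $a_i\le1$ is affordable at $0$;
  \item[(ii)] some $a_j>1$ is affordable at $1$;
  \item[(iii)] some $a_i<1$ and some $a_j>1$ are affordable at the same $\lambda\in(0,1)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The averages over $i$ of $U_j(a_{-i})$ and $a_iU_j(a_{-i})$
  are $U_j(a)$ and $U_{j+1}(a)$.
  Hence
  \[
    \frac1n\sum_{i=1}^n(1-\lambda+\lambda a_i)G(a_{-i})
    =
    (1-\lambda)\sum_{j=0}^{n-1}U_j(a)+\lambda\sum_{j=1}^nU_j(a)
    \le G(a),
  \]
  and at every $\lambda\in[0,1]$ some target is affordable.
  Suppose (i) and (ii) fail.
  A target equal to 1 is then not affordable at any $\lambda$.
  Let $C_-$ and $C_+$ be the sets of $\lambda$
  at which some target below 1, respectively above 1, is affordable.
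  These sets are closed and cover $[0,1]$, and $0\notin C_-$, $1\notin C_+$.
  By connectedness they meet in $(0,1)$.
\end{proof}

The next lemma combines these bets with McNaughton's wrap-around rule
for scheduling jobs on $d$ machines \cite{McNaughton}.

\begin{lemma}\label{lem:schedule}
  Split the targets into groups.
  Give each group $a$ a cost $g$, where either $g\ge G(a)$,
  or the group is a single target $a_1\ge1$ and $g=a_1$.
  If the costs are $g_1,\dots,g_N$, the targets are reachable with probability
  \[
    1\big/\max\bigl(g_1,\dots,g_N,(g_1\cdots g_N)^{1/d}\bigr).
  \]
  Each group is served by its own set of martingales, fixed in advance.
\end{lemma}

\begin{proof}
  We work in continuous time and discretize at the end.

  \emph{One group.}
  Let $M$ be a continuous martingale with values in $[0,g]$ and $M_0=1$.
  We construct nonnegative martingales starting from 1, one for each target in the group.
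  They will move one at a time and only when $M$ moves,
  and they will dominate a permutation of the targets if $M$ reaches $g$.
  For a single target with $g=a_1$, take $M$ itself.

  Otherwise proceed in stages, using a new martingale at each stage.
  Suppose a stage starts with $M=x>0$ and a list $a$ of unassigned targets satisfying
  \begin{equation}\label{eq:invariant}
    xG(a)\le g.
  \end{equation}
  This holds at the first stage.
  Apply Lemma~\ref{lem:bet}.
  In case (i), the new martingale stays at 1, it is assigned $a_i$, and the stage ends at once.
  In cases (ii) and (iii), with $\lambda:=1$ in case (ii), the new martingale follows
  \[
    1+\frac{M_t-x}{\lambda x}
  \]
  until it hits $a_j$ or, in case (iii), $a_i$.
  It is then frozen and assigned the target it has hit.
  It stays in $[0,a_j]$,
  and it is a martingale because $1/(\lambda x)$ is known at the start of the stage
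  and has finitely many possible values.

  If the target $a_l$ is hit, then $M=x(1-\lambda+\lambda a_l)>0$ at that moment.
  So affordability preserves \eqref{eq:invariant} in all three cases.
  While a stage is unfinished,
  \[
    M_t<x(1-\lambda+\lambda a_j)\le xG(a)/G(a_{-j})\le g.
  \]
  Therefore all stages are finished by the time $M$ reaches $g$.

  \emph{Several groups.}
  Let $T:=\max(\max_i\ln g_i,\,d^{-1}\sum_i\ln g_i)$.
  If $T=0$, use $M\equiv1$ for every group.
  Otherwise lay half-open intervals of lengths $\ln g_1,\dots,\ln g_N$ end to end in $[0,dT)$
  and reduce them modulo $T$.
  This gives sets $I_i\subseteq[0,T)$ of measure $\ln g_i$
  that cover each point at most $d$ times.
  Choose $0=u_0<\dots<u_q=T$ so that each $I_i$ is a union of intervals $[u_{l-1},u_l)$.

  Let $B$ be a Brownian motion started at 1
  and stopped at its exit time $\zeta$ from $(0,e^T)$.
  Let $\sigma_l$ be the minimum of $\zeta$ and the hitting time of $e^{u_l}$.
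  Group $i$ is \emph{active} during $[\sigma_{l-1},\sigma_l]$
  if $\sigma_{l-1}<\zeta$ and $[u_{l-1},u_l)\subseteq I_i$.
  Define $M^i$ by $M^i_0:=1$ and
  \[
    M^i_t:=M^i_{\sigma_{l-1}}B_te^{-u_{l-1}}
  \]
  during such periods, keeping it constant at other times.
  Then $M^i$ is a continuous martingale with values in $[0,g_i]$.
  On the event $B_\zeta=e^T$, which has probability $e^{-T}$,
  we have $M^i_\zeta=g_i$ for all $i$.
  Drive group $i$ by $M^i$.

  Finally, list in increasing order the times $\sigma_l$
  and the ends of all stages, the latter truncated at $\zeta$.
  This is a fixed finite number of stopping times.
  Between two consecutive ones at most one martingale in each active group moves,
  and these martingales are known at the earlier time.
  All martingales are bounded,
  so sampling at these times gives test martingales with overlap $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

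The second inequality follows from \eqref{eq:Fstar}.
For the first, assume $s_1\ge\dots\ge s_K$.
We will use the following \emph{shuffle}.
Given $d'\le d$ numbers $z_k\ge1$ with mean $\bar z$,
let $d'$ martingales jump from 1 to a uniformly random permutation of these numbers
with probability $1/\bar z$, and to 0 otherwise.
This is a martingale step.

\emph{Step 1: the easy case.}
Suppose $K\le d$ or $s_d\le1$.
Shuffle with $d':=\min(d,K)$ and $z_k:=\max(1,s_k)$,
and keep the other martingales at 1.
Lemma~\ref{lem:reach} gives $F(s)\le1+mU_1(s)$.
This suffices, since $\Pi_\lambda\ge(1-\lambda)^m$ implies
\[
  L(s)\ge\int_\delta^{3\delta}(1-m\lambda)\frac{\dd\lambda}\lambda\ge\frac{\ln3}4.
\]

\emph{Step 2: forming groups.}
From now on $K>d$ and $s_d>1$, so that $m\ge2$.
Let $\mu$ be the mean of $s_1,\dots,s_d$; then $1<\mu\le mU_1(s)$.
Insert $dm-K$ dummy entries equal to 1 and sort again,
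obtaining $s_1\ge\dots\ge s_{dm}$.
This changes neither the first $d$ entries nor $\Pi_\lambda:=\Pi_\lambda(s)$.
For $i=1,\dots,d$ set
\[
  t_k(\lambda):=1-\lambda+\lambda s_k,
  \qquad
  P_i:=\prod_{j=1}^{m-1}t_{i+jd},
  \qquad
  g_i:=m\int_0^1P_i\dd\lambda.
\]
The non-dummy entries among $s_{i+d},\dots,s_{i+(m-1)d}$ form a group.
By \eqref{eq:G}, $g_i$ is a permissible cost for it.

Start by shuffling $d$ martingales with $z_i:=\max(1,s_i/\mu)$, $i\le d$.
As $\bar z\le2$, this succeeds with probability at least $1/2$.
The martingale holding $z_i$ then has to be multiplied by $\min(s_i,\mu)$.
Treat these $d$ multipliers as single targets,
and apply Lemma~\ref{lem:schedule} to them and the $d$ groups above.
By Lemma~\ref{lem:reach},
\begin{equation}\label{eq:three}
  F(s)\le2\max\Biggl(\mu,\ \max_ig_i,\ \prod_{i=1}^d(s_ig_i)^{1/d}\Biggr).
\end{equation}

\emph{Step 3: comparing the groups.}
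We need to reverse H\"older's inequality.
We claim that there is an interval $\Delta\subseteq[\delta,1-\delta]$ such that
\begin{equation}\label{eq:reverse}
  \int_0^1P_i\le16\int_\Delta P_i
  \quad\text{for all $i$},
  \qquad
  \prod_{i=1}^d\left(\int_0^1P_i\right)^{1/d}\le16\int_\Delta\prod_{i=1}^dP_i^{1/d}.
\end{equation}
Let $Q:=\prod_{j=2}^{m-1}t_{jd}$,
and regard $\lambda$ as a random variable with density proportional to $Q$ on $(0,1)$.
This density is log-concave.
It is also a mixture of the beta densities with parameters $(j+1,m-1-j)$, $0\le j\le m-2$,
so its mean $\alpha$ lies in $[1/m,1-1/m]$.
Set
\[
  X:=\frac\lambda\alpha,
  \qquad
  Y:=\frac{1-\lambda}{1-\alpha},
  \qquad
  \Delta:=\{\lambda:X>1/4,\ Y>1/4\}\subseteq[\delta,1-\delta].
\]
We use a standard argument from reliability theory \cite{BP}.
Since $X$ has a log-concave density, $\phi(x):=-\ln\P(X>x)$ is convex.
Also $\phi(0)=0$, and $\phi(X)$ is a standard exponential variable.
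Jensen's inequality gives $\phi(1)\le1$,
whence $\phi(1/4)\le1/4$ and $\P(X\le1/4)\le1/4$.
The same holds for $Y$, and so $\int_\Delta Q\ge\frac12\int_0^1Q$.

Put $z:=\lambda/(1-\lambda)$.
Since $t_k=(1-\lambda)(1+s_kz)$,
we can write $P_i/Q=(1-\lambda)f_i(z)$, where
\[
  \frac{zf_i'(z)}{f_i(z)}
  =
  p_{i+d}-p_{2d}+p_{i+2d}-\dots-p_{(m-1)d}+p_{i+(m-1)d},
  \qquad
  p_k:=\frac{s_kz}{1+s_kz}.
\]
(For $m=2$ only the first term is present.)
This is an alternating sum of a decreasing sequence in $[0,1]$, so it lies in $[0,1]$.
With $z_0:=\alpha/(1-\alpha)$,
the ratio $f_i(z)/f_i(z_0)$ therefore lies between 1 and $z/z_0=X/Y$.
Setting $c_i:=(1-\alpha)f_i(z_0)$, we obtain
\[
  c_iQ\min(X,Y)\le P_i\le c_iQ\max(X,Y).
\]
As $\E(X+Y)=2$, the upper bound gives
$\int_0^1P_i\le2c_i\int_0^1Q\le4c_i\int_\Delta Q$.
The lower bound gives $c_iQ\le4P_i$ on $\Delta$.
Together they imply both inequalities in \eqref{eq:reverse}.

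\emph{Step 4: conclusion.}
Cut the decreasing sequence $t_1,\dots,t_{dm}$ into $m$ consecutive blocks of length $d$.
The product of the geometric means of the blocks is $\Pi_\lambda$.
Each factor of $P_i$ is at most the geometric mean of the preceding block,
and $1-\lambda$ is at most that of the last block.
Also $s_i\le t_i/\lambda$.
Hence
\[
  P_i\le\frac{\Pi_\lambda}{1-\lambda},
  \qquad
  \prod_{i=1}^d(s_iP_i)^{1/d}\le\frac{\Pi_\lambda}\lambda.
\]
By \eqref{eq:reverse}, the last two terms of the maximum in \eqref{eq:three}
are at most $16mL(s)$.
The first is at most $mU_1(s)$.
\qed

\subsection{Proof of Proposition~\ref{prop:example}}

The notation in this subsection is local.
Set $\mu:=\lambda/10$, $\beta:=1/2-\eta$, and $\kappa:=1-\eta$.
For $x\in[-1,1]^K$ define
\begin{gather*}
  h_k:=\frac{x_k+\lambda}{1+\lambda x_k}\in[-1,1],
  \qquad
  y:=\frac\mu d\sum_k(h_k-\lambda),
  \qquad
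  w:=\frac{40}\eta+\frac{\mu^2}d\sum_k(1-h_k^2),\\
  R:=\sqrt{w^2+y^2},
  \qquad
  \psi:=-\beta\ln w-\kappa(R-w),
  \qquad
  \Phi(x):=e^\psi\prod_k(1+\lambda x_k)^{1/d}.
\end{gather*}
The factor $e^\psi$ is a flattened version of the heat kernel $w^{-1/2}e^{-y^2/(2w)}$.
We will show that $\Phi$ is increasing and is concave in any $d$ arguments.
Then
\[
  F_{\lambda,\eta}(s):=\Phi\bigl(\min(s_1,2)-1,\dots,\min(s_K,2)-1\bigr)/\Phi(0)
\]
has the same two properties and is a $d$-merging function by Lemma~\ref{lem:concave}.
At $x=0$ we have $y=0$ and $w=40/\eta+\mu^2(1-\lambda^2)K/d$.
At a point of $\{-1,1\}^K$ with mean $\lambda$ we have $y=0$ and $w=40/\eta$.
Since $\lambda^2\le1/160$, this gives \eqref{eq:gain}.

\emph{Derivatives.}
Fix a set of $d$ coordinates and a direction $v$ supported on it.
Primes denote derivatives in this direction.
The symbols $\langle\cdot\rangle$, $\Var$, and $\Cov$
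refer to the uniform distribution on these $d$ coordinates.
Set
\[
  a_k:=\frac{\lambda v_k}{1+\lambda x_k},
  \qquad
  b_k:=\mu h_k'=\frac{a_k(1-\lambda h_k)}{10},
  \qquad
  \sigma:=\sqrt{\Var a},
  \qquad
  r:=\sqrt{\langle b^2\rangle}.
\]
From $h_k''=-2a_kh_k'$ we get
\[
  y'=\langle b\rangle,
  \quad
  y''=-2\langle ab\rangle,
  \quad
  w'=-2\mu\langle hb\rangle,
  \quad
  w''=-2r^2+4\mu\langle hab\rangle.
\]
Write $p:=y/R$, $c:=w/R$, $q:=1-c$, and $u:=1/w$.
Then $0\le q\le1$, $u\le\eta/40$, and $p^2=2q-q^2$.
The partial derivatives of $\psi$ are $\psi_y=-\kappa p$ and $\psi_w=\kappa q-\beta u$,
and both lie in $[-1,1]$.

If $v$ is the $k$th unit vector, then $a_k>0$, $|b_k|\le a_k/5$, and
\[
  (\ln\Phi)'=\frac1d\bigl(a_k+b_k(\psi_y-2\mu h_k\psi_w)\bigr)>0.
\]
Thus $\Phi$ is increasing.
For general $v$ we have
$\Phi''/\Phi=-\langle a^2\rangle+\psi''+(\langle a\rangle+\psi')^2$.
Expanding $\psi''$ by the chain rule gives
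\begin{multline}\label{eq:second}
  \frac{\Phi''}\Phi
  =
  -\sigma^2-2\psi_y\Cov(a,b)+4\mu\psi_w\Cov(a,hb)\\
  +\bigl(-2\psi_wr^2+\beta u^2w'^2\bigr)
  -\kappa cu(cy'-pw')^2+\psi'^2.
\end{multline}

\emph{Estimates.}
We have $|y'|\le r$, $|w'|\le\lambda r$, and $|\psi_w|\le q+u$.
Moreover, $b=a/10-\lambda ha/10$ and $|a_k|/10\le2|b_k|$,
so that $\sqrt{\Var b}\le\sigma/10+2\lambda r$.
Using $p^2\le2q$ and the inequality between the arithmetic and geometric means, we obtain
\begin{align*}
  -2\psi_y\Cov(a,b)
  &\le\tfrac15\sigma^2+4\lambda|p|\sigma r
  \le\tfrac25\sigma^2+40\lambda^2qr^2,\\
  4\mu\psi_w\Cov(a,hb)
  &\le\tfrac25\lambda(q+u)\sigma r
  \le\tfrac15\sigma^2+\lambda^2(q+u)r^2,\\
  -2\psi_wr^2+\beta u^2w'^2
  &\le(2\beta u-2\kappa q+\lambda^2u)r^2.
\end{align*}
Next, $c^3\ge1-3q$ and $y'^2=r^2-\Var b$ give $c^3y'^2\ge r^2-\Var b-3qr^2$.
Hence
\begin{align*}
  -\kappa cu(cy'-pw')^2
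  &\le-\kappa ur^2+u\Var b+(3qu+2\lambda|p|u)r^2\\
  &\le\tfrac1{50}\sigma^2
  +\bigl(-\kappa u+\tfrac14q^2+2\lambda^2q+8\lambda^2u+10u^2\bigr)r^2,
\end{align*}
where we used $3qu\le q^2/4+9u^2$ and $2\lambda|p|u\le2\lambda^2q+u^2$.
Using also $2\lambda|p|q\le q^2/4+8\lambda^2q$,
\begin{align*}
  \psi'^2
  &\le\bigl(\kappa|p|+\lambda(q+u)\bigr)^2r^2\\
  &\le\bigl(2\kappa^2q-\kappa^2q^2+\tfrac14q^2+12\lambda^2q+2\lambda^2u+u^2\bigr)r^2.
\end{align*}
Substitute these five bounds into \eqref{eq:second}.
The coefficient of $\sigma^2$ is negative, and the coefficient of $r^2$ is
\[
  -(\eta-12\lambda^2-11u)\,u-(2\kappa\eta-55\lambda^2)\,q-(\kappa^2-\tfrac12)\,q^2.
\]
All three brackets are positive,
because $\lambda^2\le\eta/40$, $u\le\eta/40$, and $\kappa\ge3/4$.
Therefore $\Phi''\le0$.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Taking $F\equiv1$ and using $H(\mathbf 1)\le1$ shows that $\rho\ge1$.
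So we may assume that $m$ exceeds a large absolute constant.
Below, $c_1,c_2,\dots$ are positive absolute constants.
Set $\eta:=1/\ln m$ and $\lambda_0:=\sqrt{\eta/40}$.

Split the indices into $m-1$ blocks of size $d$
and a last block of size $\theta d$, where $0<\theta\le1$.
Let $\xi_1,\dots,\xi_m$ be independent uniform signs.
At step $i$, all martingales in block $i$ move from 1 to $1+\xi_i$.
They have overlap $d$.
Let $S$ be their final vector,
$\lambda:=U_1(S)-1$, and $\bar\xi:=m^{-1}\sum_i\xi_i$.
Then $|\lambda-\bar\xi|\le2/m$.

On the event $\bar\xi\in[\lambda_0/2,3\lambda_0/4]$
we have $\lambda\in[\lambda_0/4,\lambda_0]$.
Since $K/d\ge m/2$ and $m^{-\eta}=1/e$,
Proposition~\ref{prop:example} gives, at each such outcome,
\[
  \rho H(S)\ge F_{\lambda,\eta}(S)\ge c_1\eta\sqrt m\,\Pi_\lambda(S).
\]
The value $\lambda$ maximizes $\lambda'\mapsto\Pi_{\lambda'}(S)$,
and $t^\theta\ge t/2$ for $t\in[0,2]$.
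Therefore
\[
  \Pi_\lambda(S)\ge\Pi_{\bar\xi}(S)\ge\frac12\prod_{i=1}^m(1+\bar\xi\xi_i).
\]
The outcomes with exactly $j$ positive signs contribute
\[
  \binom mj\left(\frac jm\right)^j\left(1-\frac jm\right)^{m-j}\ge\frac{c_2}{\sqrt m}
\]
to the expectation of the last product, by Stirling's formula.
Our event contains at least $c_3\lambda_0m$ values of $j$.
Hence
$\rho\ge\rho\,\E H(S)\ge c_4\eta\lambda_0m\ge c_5m/(\ln m)^{3/2}$.
\qed

\subsection{Proof of Corollary~\ref{cor:DM}}

For the first statement, apply Theorem~\ref{thm:main} to each nonempty $I$
and note that $\lceil|I|/d\rceil\le m$.
For $\lambda\in[\delta,1-\delta]$ we have
$\delta\max(1,s)\le1-\lambda+\lambda s\le\max(1,s)$.
So $F^*((S^{(k)}_n)_{k\in I})$ grows at the exponential rate
\[
  \max\Bigl(\max_{k\in I}\gamma_k,\ \frac1d\sum_{k\in I}\max(\gamma_k,0)\Bigr).
\]
For large $n$ the rates of the elements of $R$ are $\gamma_1,\dots,\gamma_r$.
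The minimum over $I$ with $|R\setminus I|=j$ is attained
when $I$ consists of the $r-j$ elements of $R$ with the smallest rates.
\qed

\subsection{Proof of Proposition~\ref{prop:diagonals}}

Every $I$ with $|R\setminus I|=j$ has at most $K-j$ elements,
and their values sum to at least $a$.
This proves the statement about $U_1$.

For the upper bound, let $s:=(S^{j+1},\dots,S^K)$ and $\rho:=\max(1,a/(K-j-b))$.
Since $D_{r,j}\le F(s)$, by Lemma~\ref{lem:reach} it suffices
to reach $s$ with probability $1/\rho$ using $K-j$ martingales.
Divide the first $r-j$ coordinates of $s$ by $\rho$.
The result has mean at most 1.
Increase one coordinate, if needed, to obtain a vector $s'$ with mean 1.

As $s'$ majorizes $\mathbf 1$,
it can be turned into $\mathbf 1$ by finitely many transformations
$x\mapsto\theta x+(1-\theta)\tilde x$,
where $\theta\in[0,1]$ and $\tilde x$ is $x$ with two coordinates exchanged
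\cite[Sect.~2.19]{HLP}.
Run them backwards:
from $\theta x+(1-\theta)\tilde x$, jump to $x$ with probability $\theta$
and to $\tilde x$ otherwise, relabelling the martingales in the latter case.
Each jump is a martingale step moving at most two coordinates,
and we arrive at a permutation of $s'$ with probability 1.
In one more step, multiply the $r-j\le d$ relevant martingales
by $\rho$ with probability $1/\rho$, and by 0 otherwise.
\qed

\end{document}
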